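# On the least growth of optimal feedback gains in impulse-free continuous-time LQ control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time-invariant finite-horizon linear-quadratic (LQ) problem with positive semidefinite weights. If its constrained generalised algebraic Riccati equation has a symmetric solution, impulse-free optimal controls exist, but a terminal penalty may force every optimal linear feedback to blow up at the final time $T$. We prove that every optimal gain satisfies $\limsup_{t\to T}(T-t)\|BK(t)\|_*\ge\kappa$, where $\|\cdot\|_*$ is the trace norm and $\kappa$ is an explicit function of a list of integer indices. With integrable controls and in a suitable state basis, $\kappa$ is the exact infimum if there are at least two unweighted input directions or at most one index. In the remaining case it is the exact infimum once the controller is given one integrator. For the double integrator with a positive definite terminal weight and no running cost, the infima for integrable, square-integrable and bounded controls are $3+2\sqrt2$, $4+2\sqrt3$ and $9$.

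## 1 Introduction

In regular LQ optimal control the Riccati equation has two uses: it shows that an optimal control exists, and it provides a bounded feedback gain that generates this control. When the input weight $R$ is singular, optimal controls may contain impulses [1, 2]. Ferrante and Ntogramatzidis [3] proved that impulses can be avoided if the *constrained generalised continuous algebraic Riccati equation* (CGCARE) has a symmetric solution. They later established a converse for the infinite horizon [4].

The second use is more delicate. If the terminal weight penalises states that can be reached at no cost, the unweighted inputs must meet a terminal constraint; see the last step of the proof of [3, Theorem 3.1], and also [5]. No bounded gain is then optimal. Sun, Li and Yong [6] studied this difference between open-loop and closed-loop solvability, and Wang, Sun and Yong [7] addressed it by admitting singular gains.

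The same issue arises in prescribed-time stabilisation. For a chain of $n$ integrators, the usual designs [8, 9] have gains growing like $(T-t)^{-n}$ or faster. The closest lower bound known to us is that of Abdel Aal, Chen, Viola and Chen [10]. They show that a gain envelope must be non-integrable, and that this suffices when the closed-loop vector field may be chosen freely. This leaves every envelope $c/(T-t)$ with $c>0$ as a possibility.

The aim of this paper is to find how small an optimal gain can be for a given problem satisfying the hypotheses of [3]. We associate with the problem positive integers $d_1\ge\dots\ge d_N$, obtained from ranks, and show that no optimal gain satisfies $\|BK(t)\|_*\le c/(T-t)$ near $T$ if $c$ is smaller than

$$\kappa=\min_{\lambda>d_1}\ \lambda\Big(1+\prod_{i=1}^N\frac{\lambda}{\lambda-d_i}\Big).\tag{1}$$

We set $\kappa=0$ if $N=0$. Conversely, in a suitable state basis, every $c>\kappa$ is achieved with integrable controls if there are at least two unweighted input directions or if $N\le1$. In the remaining case one additional integrator in the controller gives the same conclusion, while for static feedback we obtain only a lower and an upper bound. For a class of problems containing the double integrator, we also find the exact constant for controls in $L^p$.

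The lower bound rests on the fact that the closed loop must repeatedly *expand* volumes, although it has to contract them in the end. Its proof uses the classical estimate for the growth of volumes along linear flows [11]. The construction shares the damping among several directions, as in stabilisation by rotation [12]. It does so at geometrically spaced values of a logarithmic time, which resembles the strategies of linear search, where the constant $9$ also occurs [13].

**Notation.** We write $M^\top$ for the transpose of $M$, $M^\dagger$ for its Moore–Penrose pseudo-inverse, $\|M\|$ for its spectral norm and $\|M\|_*$ for the sum of its singular values. The $k$-dimensional volume spanned by $k$ vectors is denoted by $\operatorname{vol}$, and $e_i$ is the $i$-th canonical basis vector. Throughout, $s=T-t$ and $\tau=-\log s$. Functions of $t$ are also regarded as functions of $\tau$. A dot denotes $d/dt$ and a prime denotes $d/d\tau$.

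## 2 Generalised CARE and the terminal constraint

Consider the system $\dot x=Ax+Bu$, $x(0)=x_0\in\mathbb R^n$, with the performance index

$$J=\int_0^T\begin{bmatrix}x\\u\end{bmatrix}^{\!\top}\Pi\begin{bmatrix}x\\u\end{bmatrix}dt+x(T)^\top Hx(T),\qquad \Pi=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix},$$

where $\Pi$ and $H$ are symmetric and positive semidefinite. A control is called *impulse-free* if it belongs to $L^1(0,T)$; its cost lies in $[0,\infty]$. We assume throughout that the CGCARE

$$XA+A^\top X-(S+XB)R^\dagger(S^\top+B^\top X)+Q=0,\qquad\ker R\subseteq\ker(S+XB)$$

has a symmetric solution. Define

$$F=A-BR^\dagger S^\top,\qquad\Lambda=Q-SR^\dagger S^\top,\qquad B_2=B(I-R^\dagger R),\qquad\mu=\operatorname{rank}B_2 .$$

Thus $\mu$ is the number of unweighted input directions. Let

$$\mathcal R_k=\operatorname{im}[\,B_2\ \ FB_2\ \cdots\ F^kB_2\,],\qquad\mathcal R=\mathcal R_{n-1},\qquad\mathcal M=(H\mathcal R)^\perp .$$

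By [3, Lemma 2.3], solvability of the CGCARE implies $\Lambda\mathcal R=\{0\}$. Since $H\ge0$, we also have

$$\mathcal R\cap\mathcal M=\mathcal R\cap\ker H,\qquad\mathcal R^\perp\cap H\mathcal R=\{0\}.\tag{2}$$

The first lemma restates the decomposition behind [3, Theorem 3.1], with the terminal constraint made explicit.

**Lemma 2.1.** *There is a smooth matrix function $K_0$ on $[0,T]$, with $A+BK_0(t)=F$ on $\mathcal R$, such that an impulse-free control is optimal if and only if*

$$u=K_0x+v,\qquad v(t)\in\ker R\ \text{ a.e.},\qquad x(T)\in\mathcal M .$$

**Proof:** Write $u=-R^\dagger S^\top x+w+v$ with $w\in\operatorname{im}R$ and $v\in\ker R$. Then $\dot x=Fx+Bw+B_2v$, and the running cost is $x^\top\Lambda x+w^\top Rw$. Neither this cost nor the class of $x$ in $\mathbb R^n/\mathcal R$ depends on $v$.

By choosing $v$, we can place $x(T)$ anywhere in its class. The form $x^\top Hx$ attains its minimum over a class exactly at the points of that class lying in $\mathcal M$. This minimum is a positive semidefinite quadratic form on $\mathbb R^n/\mathcal R$.

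What remains is a regular LQ problem on $\mathbb R^n/\mathcal R$ with input $w$. Its unique solution is $w=K_1(t)x$, with $K_1$ smooth and $K_1\mathcal R=\{0\}$. Take $K_0=K_1-R^\dagger S^\top$. ∎

An *optimal gain* is a locally integrable matrix function $K$ on $[0,T)$ such that, for every $x_0$, the feedback $u=K(t)x$ produces an impulse-free optimal control. We measure its growth by

$$\Gamma(K)=\limsup_{t\to T}\,(T-t)\|BK(t)\|_* .$$

**Remark 2.1.** An optimal gain integrable on $[0,T]$ exists if and only if $H\mathcal R=\{0\}$. Indeed, the flow of such a gain maps $\mathcal R$ onto itself at time $T$, so that $\mathcal R\subseteq\mathcal M$. Conversely, if $H\mathcal R=\{0\}$ then $K_0$ is optimal. In particular, the parametrisation with arbitrary $v$ in [3, Theorem 3.1] requires $H\mathcal R=\{0\}$.

We now list each integer $k\ge1$ exactly $\dim H\mathcal R_k-\dim H\mathcal R_{k-1}$ times. The resulting numbers $d_1\ge\dots\ge d_N$ are the indices appearing in (1). They do not depend on the state basis. For a chain of $n$ integrators with $\Pi=0$ and $H>0$, they are $n-1,\dots,1$.

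**Lemma 2.2.** *The subspace $(\mathcal M+\operatorname{im}B_2)^\perp\subseteq H\mathcal R$ has a basis $h_1,\dots,h_N$ such that*

**(1)** *$h_i^\top F^kB_2=0$ for $0\le k<d_i$;*

**(2)** *for each $d$, the rows $h_i^\top F^dB_2$ with $d_i=d$ are linearly independent.*

**Proof:** For $k\ge1$, let $\mathcal H_k=(\mathcal M+\mathcal R_{k-1})^\perp$. By (2), its dimension is $\dim H\mathcal R-\dim H\mathcal R_{k-1}$, which is the number of indices $d_i\ge k$. These subspaces are nested, so we can choose the $h_i$ in such a way that those with $d_i\ge k$ form a basis of $\mathcal H_k$. This gives the first claim. A dependence in the second claim would place a non-trivial combination of the $h_i$ with $d_i=d$ in $\mathcal H_{d+1}$, which is impossible. ∎

## 3 A lower bound on the optimal gains

We need a volume estimate for vectors taken at different times.

**Lemma 3.1.** *Let $\Phi$ be the transition matrix of $\dot y=M(t)y$, with $M$ locally integrable. Let $\dot U$ be the sum of the positive eigenvalues of $(M+M^\top)/2$. If $t_0\le t_1\le\dots\le t_l$ and $b_1,\dots,b_l$ are unit vectors, then*

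$$\operatorname{vol}\big(\Phi(t_1,t_0)^\top b_1,\dots,\Phi(t_l,t_0)^\top b_l\big)\le e^{U(t_l)-U(t_0)} .$$

**Proof:** The logarithmic derivative of the volume spanned by independent solutions is the trace of the compression of $(M+M^\top)/2$ to their span. It is therefore at most $\dot U$. Hence $\Phi(t_j,t_{j-1})$ multiplies volumes of any dimension by at most $e^{U(t_j)-U(t_{j-1})}$. So does its transpose, which has the same singular values.

Start from $b_l$, apply $\Phi(t_l,t_{l-1})^\top$, adjoin $b_{l-1}$, apply $\Phi(t_{l-1},t_{l-2})^\top$, and continue down to $t_0$. Adjoining a unit vector does not increase the volume, and the exponents telescope. ∎

Our first main result bounds even the logarithmic average of the gain. It holds in every state basis.

**Theorem 3.1.** *Let the CGCARE have a symmetric solution. Then every optimal gain satisfies*

$$\Gamma(K)\ \ge\ \limsup_{t\to T}\frac{1}{|\log(T-t)|}\int_0^t\|BK(\sigma)\|_*\,d\sigma\ \ge\ \kappa .$$

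**Proof:** The first inequality follows by integration. Denote the middle term by $c$. We may assume that $c<\infty$ and $N\ge1$.

*Step 1: expansion and contraction.* By Lemma 2.1 the closed loop leaves $\mathcal R$ invariant. On this subspace it has the form $\dot x=(F+E(t))x$, where

$$E(t):\mathcal R\to\operatorname{im}B_2,\qquad\|E(t)\|_*\le\|BK(t)\|_*+O(1).$$

Let $\Phi(\tau,\tau_0)$ be its transition operator on $\mathcal R$, and let $\Phi(\tau)$ be the transition operator from $t=0$. Fix $\gamma\ge0$ such that $\|\Phi(\tau)\|=O(e^{-\gamma\tau})$. The choice $\gamma=0$ is always possible because the controls are integrable. Positive values will be used in Theorem 4.2.

Let $U$ be as in Lemma 3.1, with $U=0$ at $t=0$, and let $W=-\log\det\Phi$. By Liouville's formula, $2\dot U+\dot W$ is the trace norm of the symmetric part of $F|_{\mathcal R}+E$. Therefore

$$2U(\tau)+W(\tau)\le(c+o(1))\,\tau.\tag{3}$$

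Since $W$ is bounded below, $\lambda=\limsup U(\tau)/\tau$ is finite. Fix $\varepsilon\in(0,1)$. There are arbitrarily large $\tau_0$ such that

$$U(\tau_0)\ge(\lambda-\varepsilon)\tau_0,\qquad U(\tau)\le(\lambda+\varepsilon)\tau\quad\text{for all }\tau\ge\tau_0.\tag{4}$$

*Step 2: some states must be amplified.* Let $\mathcal X_j$ be the orthogonal projection of $\operatorname{span}\{h_1,\dots,h_j\}$ onto $\mathcal R$. By (2), it has dimension $j$. We claim that, if $\tau_0$ is large, then for every unit vector $\xi\in\mathcal X_j$ there is a $\tau\ge\tau_0$ with

$$|\Phi(\tau,\tau_0)\xi|\ge e^{(d_j-\varepsilon)\tau}.\tag{5}$$

Let $t_0$ correspond to $\tau_0$, and let $x(t)$ be the solution with $x(t_0)=\xi$. On $\mathcal R$, the functional $\xi^\top$ agrees with a combination of $h_1^\top,\dots,h_j^\top$. Hence $\xi^\top x(T)=0$, and $\xi^\top e^{Fs}B_2=O(s^{d_j})$ uniformly in $\xi$. Variation of constants gives

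$$\xi^\top e^{F(T-t_0)}\xi=-\int_{t_0}^T\xi^\top e^{Fs}E(t)\,x(t)\,dt .$$

The left-hand side tends to $1$ as $t_0\to T$. If (5) fails for all $\tau\ge\tau_0$, the right-hand side is bounded by a constant times $\int_{t_0}^Ts^\varepsilon\|E\|\,dt$. This tends to zero, because $\int\|E\|\,dt$ over the interval $k\le\tau\le k+1$ is $O(k)$. The claim follows.

*Step 3: the amplifications add up.* We define $\ell_1,\dots,\ell_N\in\mathcal R$ recursively. Choose a unit vector $\xi_j\in\mathcal X_j$ orthogonal to $\ell_1,\dots,\ell_{j-1}$, and a time $\tau_j\ge\tau_0$ for which (5) holds. Let $b_j$ be the unit vector along $\Phi(\tau_j,\tau_0)\xi_j$, and set $\ell_j=\Phi(\tau_j,\tau_0)^\top b_j$.

Since $\xi_j^\top\ell_j\ge e^{(d_j-\varepsilon)\tau_j}$, the distance of $\ell_j$ from the span of its predecessors is at least $e^{(d_j-\varepsilon)\tau_j}$. Together with Lemma 3.1, this shows that for *every* non-empty $\mathcal J\subseteq\{1,\dots,N\}$,

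$$\sum_{j\in\mathcal J}(d_j-\varepsilon)\tau_j\ \le\ \log\operatorname{vol}(\ell_j:j\in\mathcal J)\ \le\ U\big(\max_{j\in\mathcal J}\tau_j\big)-U(\tau_0).\tag{6}$$

Taking $\mathcal J=\{1\}$ gives $d_1-\varepsilon\le\lambda+\varepsilon$. As $\varepsilon$ is arbitrary, $\lambda\ge d_1\ge1$.

Now relabel the pairs $(d_j,\tau_j)$ so that $\tau_1\le\dots\le\tau_N$, and put

$$Z_k=(\lambda-\varepsilon)\tau_0+\sum_{j=1}^k(d_j-\varepsilon)\tau_j .$$

By (4) and (6), $Z_k\le(\lambda+\varepsilon)\tau_k$. Thus $Z_k-Z_{k-1}\ge(d_k-\varepsilon)Z_k/(\lambda+\varepsilon)$, and so

$$Z_N\ge Z_0\prod_{j=1}^N\frac{\lambda+\varepsilon}{\lambda+2\varepsilon-d_j}.\tag{7}$$

*Step 4: contraction must come first.* We have $\ell_j=\Phi(\tau_0)^{-\top}\Phi(\tau_j)^\top b_j$. With $r=\dim\mathcal R$, the product of the $N$ largest singular values of $\Phi(\tau_0)^{-1}$ is at most $e^{W(\tau_0)}\|\Phi(\tau_0)\|^{r-N}$. Therefore

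$$e^{Z_N-Z_0}\le\operatorname{vol}(\ell_1,\dots,\ell_N)\le e^{W(\tau_0)}\,\|\Phi(\tau_0)\|^{r-N}\prod_{j=1}^N\|\Phi(\tau_j)\| .$$

Combining this with (3) and $U(\tau_0)\ge Z_0$ yields

$$(c+o(1))\,\tau_0\ \ge\ Z_0+Z_N+\gamma\Big((r-N)\tau_0+\sum_{j=1}^N\tau_j\Big).\tag{8}$$

Take $\gamma=0$, insert (7), divide by $\tau_0$, and let first $\tau_0\to\infty$ and then $\varepsilon\to0$. Since $c$ is finite, $\lambda$ exceeds every $d_j$, and $c\ge\lambda\big(1+\prod_j\lambda/(\lambda-d_j)\big)\ge\kappa$. ∎

**Remark 3.1.** The operator $E(t)$ has rank at most $\mu$. Hence, for $\mu\ge1$, the same proof gives $\limsup(T-t)\|BK(t)\|\ge\kappa/\mu$ in the spectral norm.

**Remark 3.2.** Let $D=\sum_id_i$. The product in (1) is at least $e^{D/\lambda}$, and for $\lambda>D$ it is at most $\lambda/(\lambda-D)$. Therefore

$$c_0D\le\kappa\le(3+2\sqrt2)D,\qquad c_0=\min_{y>0}\frac{1+e^y}{y}=3.591\ldots$$

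Equality holds on the right when $N=1$. For a chain of $n$ integrators with $\Pi=0$ and $H>0$, taking $\lambda=D/y$ shows that $\kappa\sim c_0n^2/2$.

## 4 Optimal gains of least growth

Unlike $\kappa$, the quantity $\Gamma(K)$ depends on the state basis. We call the basis *adapted* if

$$(\mathcal M+\operatorname{im}B_2)\cap(\operatorname{im}B_2)^\perp\subseteq\mathcal M.\tag{9}$$

Such a basis always exists: take a basis of $\operatorname{im}B_2$, complete it to a basis of $\mathcal M+\operatorname{im}B_2$ with vectors of $\mathcal M$, and then complete it to a basis of $\mathbb R^n$. Every basis is adapted if $\mathcal M=\{0\}$ or $HB_2=0$.

We first reduce the problem to a model system. Assume $\mu\ge1$, and let the columns of $V$ be an orthonormal basis of $\operatorname{im}B_2$. Let $\Theta(t)$ be the transition matrix of $A+BK_0$ from $t$ to $T$, so that $\Theta(t)V=e^{Fs}V$. For $t$ near $T$, define

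$$\beta_i(s)=h_i^\top e^{Fs}V\,(V^\top e^{Fs}V)^{-1},\qquad z=V^\top\Theta x,\qquad\eta_i=\beta_i(s)z-h_i^\top\Theta x .$$

Apply the control $u=K_0x+B_2^\dagger V\omega$, whose second term lies in $\ker R$. Then $\frac{d}{dt}(\Theta x)=e^{Fs}V\omega$. Hence $z'=s\,V^\top e^{Fs}V\omega$ can be assigned freely, while $\eta\in\mathbb R^N$ obeys

$$\eta'=-P(\tau)z,\qquad P_i(\tau)=s\,\frac{d\beta_i}{ds}=e^{-d_i\tau}\big(g_i+O(e^{-\tau})\big).\tag{10}$$

Here $P_i$ is the $i$-th row of $P$, and $g_i=h_i^\top F^{d_i}V/(d_i-1)!$. By Lemma 2.2, the rows $g_i$ with a common value of $d_i$ are linearly independent.

For $\gamma>0$, we call $(c,\gamma)$ *feasible* if there is a piecewise continuous feedback $z'=\Xi_1(\tau)z+\Xi_2(\tau)\eta$, defined for large $\tau$, such that:

- $\limsup\|\Xi_1\|_*\le c$ and $\Xi_2\to0$;
- every closed-loop solution satisfies $|z|+|z'|=O(e^{-\gamma\tau})$ and $\eta\to0$.

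**Lemma 4.1.** *If the basis is adapted and $(c,\gamma)$ is feasible, there is an optimal gain with $\Gamma(K)\le c$ whose controls are $O(1+s^{\gamma-1})$.*

**Proof:** Near $T$ take $\omega=s^{-1}(V^\top e^{Fs}V)^{-1}(\Xi_1z+\Xi_2\eta)$, and before that take $\omega=0$. The resulting gain satisfies $sBK=V\Xi_1V^\top+o(1)$, so $\Gamma(K)\le c$. Along every solution, $\omega=O(s^{\gamma-1})$ is integrable, and thus $x(T)$ exists. Since $z$ and $\eta$ tend to zero, $x(T)$ is orthogonal to $\operatorname{im}B_2$ and to all the $h_i$. By Lemma 2.2 and (9), $x(T)\in\mathcal M$. Lemma 2.1 gives optimality. ∎

Assume now that $N\ge1$. We shall prescribe $\mu+N$ solutions of (10) and recover the feedback from them. Of these solutions, $N+1$ take turns in carrying a pulse of $z$, and have $z=0$ in between. In what follows, only large values of $k$ are considered.

Fix $\gamma,\varepsilon>0$ and $a>\max\{\gamma,d_1\}$. Let $\theta(\tau)\in\mathbb R^\mu$ be a continuous, piecewise smooth unit vector with $|\theta'|\le\varepsilon$. Take times $\tau_k\uparrow\infty$, signs $\nu_k=\pm1$, and positive numbers $\rho_k,\tilde\rho_k\le e^{-\gamma\tau_k}$. Define $\delta_k>0$ by

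$$-2\log\delta_k=\gamma(\tau_{k-1}+\tau_k)+a(\tau_k-\tau_{k-1})+\log(\rho_k\tilde\rho_k),\tag{11}$$

and suppose that $\delta_k\to0$.

Let $\phi_k(\tau)=e^{-\gamma\tau_k-a|\tau-\tau_k|}$. By (11), there is a point $\alpha_k\in(\tau_{k-1},\tau_k)$ with

$$\phi_k(\alpha_k)=\delta_k\rho_k,\qquad\phi_{k-1}(\alpha_k)=\delta_k\tilde\rho_k ,$$

and its distances from $\tau_{k-1}$ and $\tau_k$ tend to infinity. We call $\mathcal W_k=[\alpha_k-1,\alpha_k+1]$ the $k$-th *window*. Let $\bar\phi_k$ be the continuous function that equals $\phi_k$ between $\mathcal W_k$ and $\mathcal W_{k+1}$, is affine on these two windows, and vanishes elsewhere. The $k$-th *pulse* is

$$r_k=\bar\phi_k\psi_k,\qquad\psi_k(\tau)=1+\sum_{j=1}^{j_0}\chi_{kj}\,e^{a|\tau-\tau_k|-(a+\varepsilon)|\tau-\tau_{kj}|}.\tag{12}$$

Here $j_0\ge0$ is fixed, the $\chi_{kj}$ are non-negative and bounded, and the differences $\tau_{kj}-\tau_k$ are bounded. Finally, set

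$$y_k=\sum_{l\in\{k,\ k+(N+1),\ k+2(N+1),\ \dots\}}\nu_l\int P\theta\,r_l\,d\tau\ \in\mathbb R^N .$$

**Lemma 4.2.** *In this setting, suppose that $y_k,\dots,y_{k+N-1}$ are linearly independent for all large $k$. Suppose also that there are bounded row vectors $\pi_k$ which annihilate $y_{k+1},\dots,y_{k+N-1}$ and satisfy*

$$\pi_ky_k=\nu_k\rho_k(1+o(1)),\qquad\pi_ky_{k+N}=-\nu_{k-1}\tilde\rho_k(1+o(1)).\tag{13}$$

*Then $(a+(\mu-1)\gamma+3\varepsilon,\ \gamma)$ is feasible.*

**Proof:** Let $\Omega=\theta'\theta^\top-\theta\theta'^\top$, so that $\theta'=\Omega\theta$ and $\|\Omega\|_*\le2\varepsilon$. Complete $\theta$ to an orthonormal frame with solutions $\theta_2,\dots,\theta_\mu$ of the same equation. Consider the functions

$$z=e^{-\gamma\tau}\theta_j\quad(2\le j\le\mu),\qquad z=\sum_{k\equiv l\ (\mathrm{mod}\ N+1)}\nu_kr_k\theta\quad(0\le l\le N),$$

each with $\eta(\tau)=\int_\tau^\infty Pz$. They solve (10). They also decay as required, because $r_k+|r_k'|=O(\phi_k)$ and $\phi_k\le e^{-\gamma\tau}$.

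If these $\mu+N$ columns $(z,\eta)$ are independent at all large times, there is a unique matrix $[\,\Xi_1\ \ \Xi_2\,]$ mapping each of them to its $z'$. They then span the solutions of that closed loop. It remains to check independence and to estimate this matrix. Write $\Xi_0=\Omega-\gamma(I-\theta\theta^\top)$.

Between $\mathcal W_k$ and $\mathcal W_{k+1}$, exactly $N$ columns have $z=0$. They are $(0,y_{k+1}),\dots,(0,y_{k+N})$, which are independent. The $z$-components of the other $\mu$ columns are non-zero and orthogonal. Thus all the columns are independent, and

$$\Xi_1=\Xi_0+\frac{r_k'}{r_k}\,\theta\theta^\top,\qquad\Xi_2=0 .$$

On this interval $r_k$ is a positive combination of functions whose logarithmic derivatives have modulus at most $a+\varepsilon$. Hence $\|\Xi_1\|_*\le a+(\mu-1)\gamma+3\varepsilon$.

On $\mathcal W_k$, the columns $(0,y_{k+1}),\dots,(0,y_{k+N-1})$ span $\{0\}\times\ker\pi_k$ and have $z'=0$. It therefore suffices to examine the other $\mu+1$ columns in the variables $(z,\delta_k\pi_k\eta)$. Divide the column carrying $r_k$ by $\nu_k\delta_k\rho_k$, the one carrying $r_{k-1}$ by $\nu_{k-1}\delta_k\tilde\rho_k$, and the others by $e^{-\gamma\tau}$.

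On this window $P=o(1)$, while $\psi_k$ and $\psi_{k-1}$ are $1+o(1)$ with derivatives $o(1)$. By (13), up to uniform errors $o(1)$, the columns are

$$(f_+\theta,\,1),\qquad(f_-\theta,\,-1),\qquad(\theta_j,\,0),\qquad\text{where }f_\pm=\tfrac12e^a\big(1\pm(\tau-\alpha_k)\big).$$

Up to the same errors, their values of $z'$ are $f_\pm\theta'\pm\frac12e^a\theta$ and $\theta_j'-\gamma\theta_j$. Since $f_++f_-=e^a$, the displayed columns form a matrix with uniformly bounded inverse. The matrix $[\,\Xi_0\ \ \frac12e^a\theta\,]$ maps them to these values. Hence the actual columns are independent, and in the original variables $\Xi_1=\Xi_0+o(1)$ and $\Xi_2=O(\delta_k)$. ∎

With two or more unweighted input directions, a slow rotation of $\theta$ allows us to prescribe the vectors $y_k$ exactly.

**Lemma 4.3.** *Let $\mu\ge2$, $N\ge1$, $\lambda>d_1$ and $q=\prod_i\lambda/(\lambda-d_i)$. Then $(c,\gamma)$ is feasible whenever $\gamma>0$ and*

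$$c>\lambda(1+q)+\gamma\lambda(q-1)+\gamma\mu.\tag{14}$$

**Proof:** Choose $a>\lambda(1+q)+\gamma\lambda(q-1)+\gamma$ and $\varepsilon>0$ with $a+(\mu-1)\gamma+3\varepsilon\le c$. Let $i(k)\in\{1,\dots,N\}$ be congruent to $k$ modulo $N$. Starting from $\tau_0=1$, set

$$\tau_k=\frac{\lambda\,\tau_{k-1}}{\lambda-d_{i(k)}},\qquad\rho_k=e^{-(d_{i(k)}+\gamma)\tau_k},\qquad\tilde\rho_k=\rho_{k+N},\qquad\nu_{k+N+1}=-\nu_k .$$

Then $\tau_{k+N}=q\tau_k$, and (11) becomes

$$-2\log\delta_k=\Big(\frac{d_{i(k)}}{\lambda}\big(a-\gamma-\lambda(1+q)\big)-\gamma(q-1)\Big)\tau_k .$$

This tends to $+\infty$ because $d_{i(k)}\ge1$.

Let $\theta$ move on the unit sphere from $e_1$ through $e_2,\dots,e_\mu$ to $-e_1$, with speed at most $\varepsilon$, in a time $L$. Extend it by $\theta(\tau+L)=-\theta(\tau)$. Define $m(\sigma)\in\mathbb R^N$ by

$$m_i(\sigma)=\int_{\mathbb R}e^{-d_i\tau-(a+\varepsilon)|\tau-\sigma|}\,g_i\theta(\tau)\,d\tau .$$

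We claim that the convex cone generated by the vectors $m(\sigma)$ is $\mathbb R^N$. Otherwise, some $\zeta\ne0$ satisfies $\zeta^\top m(\sigma)\ge0$ for all $\sigma$. Let $d$ be the least $d_i$ with $\zeta_i\ne0$, and let $g=\sum_{d_i=d}\zeta_ig_i$, which is non-zero. As $\sigma\to+\infty$,

$$e^{d\sigma}\zeta^\top m(\sigma)=f(\sigma)+o(1),\qquad f(\sigma)=\int_{\mathbb R}e^{-d\tau-(a+\varepsilon)|\tau|}\,g\,\theta(\sigma+\tau)\,d\tau .$$

Since $f(\sigma+L)=-f(\sigma)$, this forces $f\equiv0$. The Fourier coefficient of $f$ at a frequency $\varpi$ is that of $g\theta$ multiplied by $2(a+\varepsilon)/\big((a+\varepsilon)^2-(d-\mathrm i\varpi)^2\big)\ne0$. Hence $g\theta\equiv0$. This is impossible, because $\theta$ visits every $e_j$. The claim is proved.

Consequently, the origin is interior to the convex hull of finitely many vectors $m(\sigma_1),\dots,m(\sigma_{j_0})$. Let $\hat\tau_k$ be a multiple of $2L$ nearest to $\tau_k$, and put $\tau_{kj}=\hat\tau_k+\sigma_j$ in (12). We seek coefficients $\chi_{kj}$ such that

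$$\int P\theta\,r_k\,d\tau=\rho_ke_{i(k)}+\rho_{k+N+1}e_{i(k+N+1)}.\tag{15}$$

Multiply the $i$-th equation by $e^{\gamma\tau_k+d_i\hat\tau_k}$. The right-hand side is then bounded in $k$. So is the contribution of the term $1$ in $\psi_k$, since $a>d_1$. By dominated convergence, the vector multiplying $\chi_{kj}$ tends to $m(\sigma_j)$. For large $k$, the convex hull of these vectors therefore contains a fixed ball about the origin. Thus (15) has non-negative solutions that are bounded in $k$.

With this choice the sum defining $y_k$ telescopes to $y_k=\nu_k\rho_ke_{i(k)}$. Lemma 4.2 applies with $\pi_k=e_{i(k)}^\top$. ∎

With one unweighted input direction no rotation is available, and we use a different schedule.

**Lemma 4.4.** *Let $\mu=1$, $N\ge1$, $q>1$ and $d_{N+1}=0$. Then $(c,\gamma)$ is feasible whenever $\gamma>0$ and*

$$c>\frac{d_1q+\sum_{j=1}^N(d_j-d_{j+1})\,q^{j+1}+\gamma\,(q^{N+1}-1)}{q-1}.\tag{16}$$

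**Proof:** By Lemma 2.2, the $g_i$ are non-zero scalars and $d_1>\dots>d_N$. Choose $a$ strictly between the two sides of (16), and $\varepsilon>0$ with $a+3\varepsilon\le c$. Take $\theta=1$, $\psi_k=1$, $\tau_k=q^k$, $\nu_{k+N+1}=(-1)^N\nu_k$, and

$$\rho_k=e^{-(d_1+\gamma)\tau_k},\qquad\tilde\rho_k=\exp\Big(-\gamma\tau_{k+N}-\sum_{j=1}^N(d_j-d_{j+1})\tau_{k+j}\Big).$$

By the choice of $a$, the right-hand side of (11) is a positive constant times $q^{k-1}$. Hence $\delta_k\to0$.

The $i$-th entry of $y_k$ is asymptotic to $\nu_ke^{-(d_i+\gamma)\tau_k}\,2ag_i/(a^2-d_i^2)$. Multiplying each $\eta_i$ by a non-zero constant does not affect feasibility, so we may take the last factor to be $1$.

The $d_i$ decrease strictly and $\tau_{k+1}-\tau_k\to\infty$. By the rearrangement inequality, every minor of $[\,y_k\ \cdots\ y_{k+N}\,]$ is therefore asymptotic to the product of its diagonal entries. In particular, any $N$ consecutive columns are independent.

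Define $\pi_ky=\det[\,y\ \ y_{k+1}\ \cdots\ y_{k+N-1}\,]/\Delta_k$, where $\Delta_k$ is the cofactor of the first entry of $y$. For $N=1$ this means $\pi_k=1$. The asymptotics of the minors give

$$\pi_k\to e_1^\top,\qquad\pi_ky_k\sim\nu_k\rho_k,\qquad\pi_ky_{k+N}\sim(-1)^{N-1}\nu_{k+N}\tilde\rho_k=-\nu_{k-1}\tilde\rho_k .$$

Lemma 4.2 now applies. ∎

Our second main result gives conditions under which the constant in Theorem 3.1 cannot be increased.

**Theorem 4.1.** *Let the CGCARE have a symmetric solution, and let the state basis be adapted. Denote by $\Gamma^\star$ the infimum of $\Gamma(K)$ over all optimal gains.*

**(1)** *If $\mu\ge2$ or $N\le1$, then $\Gamma^\star=\kappa$.*

**(2)** *If $\mu=1$ and $N\ge2$, then, with $d_{N+1}=0$,*

$$\kappa\le\Gamma^\star\le\min_{q>1}\frac{d_1q+\sum_{j=1}^N(d_j-d_{j+1})\,q^{j+1}}{q-1}.$$

**Proof:** The lower bounds are given by Theorem 3.1. If $\mu=0$, the bounded gain $K_0$ is optimal. If $\mu\ge1$ and $N=0$, apply Lemma 4.1 with $\Xi_1=-\gamma I$ and let $\gamma\to0$. If $N\ge1$, combine Lemma 4.1 with Lemma 4.3 or Lemma 4.4, and again let $\gamma\to0$. For $\mu=N=1$, the substitution $q=\lambda/(\lambda-d_1)$ turns the right-hand side of (16) at $\gamma=0$ into the expression minimised in (1). ∎

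**Remark 4.1.** Adjoin to the plant an integrator $\dot\zeta=u_\zeta$, with no weight on $\zeta$ or $u_\zeta$. The new CGCARE is solved by $\operatorname{diag}(X,0)$, the indices $d_i$ are unchanged, and $\mu$ increases by one. Thus $\kappa$ is also the exact infimum in case (2), in an adapted basis of the enlarged state space, if the controller may have one state. Further integrators do not lower it. Here optimality is required for every initial state of both the plant and the controller.

For example, the triple integrator with $\Pi=0$ and $H>0$ has $\kappa\approx14.66$. For static feedback, the upper bound in case (2) is approximately $15.83$.

Taking $\gamma=1$ in the construction shows that bounded controls are always compatible with a finite value of $\Gamma(K)$. For the following class of problems we obtain the exact constant for every $L^p$.

**Theorem 4.2.** *Let the CGCARE have a symmetric solution, and let the state basis be adapted. Suppose that $H$ is positive definite on $\mathcal R$ and that $\mathcal R=\mathcal R_1\ne\mathcal R_0$. Let $1\le p\le\infty$ and $\gamma=1-1/p$. The infimum of $\Gamma(K)$ over the optimal gains whose controls all belong to $L^p(0,T)$ is*

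$$\gamma\mu+\min_{\lambda>1}\ \lambda\Big(1-\gamma+(1+\gamma)\Big(\frac{\lambda}{\lambda-1}\Big)^{N}\Big).\tag{17}$$

*In particular, for $\dot x_1=x_2$, $\dot x_2=u$, $\Pi=0$ and $H>0$, the infimum of $\limsup(T-t)\|K(t)\|$ over these gains is $\big(1+\sqrt{4-2/p}\,\big)^2$.*

**Proof:** All the indices $d_i$ equal $1$, and $\dim\mathcal R=\mu+N$. An optimal trajectory starting in $\mathcal R$ ends in $\mathcal R\cap\mathcal M=\{0\}$. If its control is in $L^p$, Hölder's inequality gives $x(t)=O(s^\gamma)$. Hence (8) holds with this value of $\gamma$. Using $\sum_j\tau_j\ge Z_N-Z_0$ and (7), and passing to the limit as before, we obtain for some $\lambda>1$

$$\Gamma(K)\ge\lambda(1+q)+\gamma\lambda(q-1)+\gamma\mu,\qquad q=\Big(\frac{\lambda}{\lambda-1}\Big)^N .$$

The minimum of the right-hand side over $\lambda$ is (17).

The same expression is the right-hand side of (14). If $\mu=1$, then $N=1$, and it is also the right-hand side of (16). Apply Lemma 4.3 or Lemma 4.4 with an exponent slightly larger than $\gamma$. By Lemma 4.1 the resulting controls are in $L^p$, and the upper bound follows.

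For the double integrator, $X=0$ solves the CGCARE, $\mathcal M=\{0\}$, $\mu=N=1$ and $\|BK\|_*=\|K\|$. With $y=\lambda-1$, expression (17) becomes

$$\min_{y>0}\Big(3+2\gamma+2y+\frac{1+\gamma}{y}\Big)=\big(1+\sqrt{2+2\gamma}\,\big)^2 .\qquad∎$$

## 5 Concluding remarks

A symmetric solution of the CGCARE removes the impulses from the optimal control, but a terminal penalty can leave a singularity in every optimal gain. We have bounded the strength of this singularity from below by the constant (1). With integrable controls and an adapted basis, the bound is exact for static feedback when $\mu\ge2$ or $N\le1$, and for controllers with one additional state in all cases.

We have not determined the exact constant for static feedback when $\mu=1$ and $N\ge2$. The first open case is the triple integrator, where it lies between $14.66$ and $15.83$. The exact constants for $L^p$ controls outside the class of Theorem 4.2, and for the spectral norm when $\mu\ge2$, also remain open.
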